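# The cost of heavy tails in structured covariance and precision matrix estimation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Regularizing a robust pilot estimator recovers Gaussian rates of convergence in a few well-studied sparsity classes. This paper determines how much can be lost to non-Gaussianity when the sparsity assumption is arbitrary, provided only that it is preserved by shrinking off-diagonal entries. For a $p\times p$ covariance matrix, any fixed spectral-norm accuracy attainable with $m$ Gaussian observations is attained, up to a constant factor, by thresholding with order $m^2\log p$ observations having four moments. No estimator improves on this bound in general, even for binary data that are sub-exponential in every direction. With $k\in(2,4)$ moments the exact exponent is $k/(k-2)$. For precision matrices the cost can be exponential. We construct well-conditioned classes for which order $\log p$ Gaussian observations suffice, whereas order $(p/\log p)^{1/2}$ observations are needed when only the coordinates are sub-Gaussian.

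*Some key words*: Expander graph; Heavy tail; Minimax lower bound; Pilot estimator; Sample complexity; Thresholding.

## 1. INTRODUCTION

Structural assumptions on large covariance matrices are usually analysed first for Gaussian data. A user of such an assumption needs to know how much of its benefit survives when the data have heavier tails.

Avella-Medina et al. (2018) proposed a general remedy: estimate each entry robustly, and then regularize the resulting pilot estimator. For covariance matrices whose rows lie in an $\ell_q$-ball, four moments of each coordinate then give the rates of Bickel & Levina (2008) and Cai & Liu (2011). They obtained parallel results for precision matrices under further conditions, and slower rates under $2+\varepsilon$ moments. This leaves open whether the remedy works because of these particular classes, or whether every sparsity assumption that is useful for Gaussian data remains useful under moment conditions.

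We answer this question. For covariance matrices the remedy always works, at the cost of raising the sample size to a power that we determine exactly. The power is two throughout the range from sub-exponential tails in every direction to four moments in each coordinate. For precision matrices there is no such power, and no other estimator does better.

Pilot estimators have been developed further by Ke et al. (2019) and Wu et al. (2021), and Goes et al. (2020) treated sparse shape matrices of elliptical distributions. Levina & Vershynin (2012) and Chen et al. (2012) allowed any sparsity pattern, provided it is known. Without structure, Mendelson & Zhivotovskiy (2020), Oliveira & Rico (2024) and Abdalla & Zhivotovskiy (2026) showed that bounded kurtosis in every direction gives Gaussian rates. Theorem 2 below shows that this conclusion can fail by a polynomial factor once sparsity is imposed. Other gaps between Gaussian and heavy-tailed behaviour have been found for means in $\ell_p$-norms (Aden-Ali et al., 2026) and for restricted eigenvalues (Fu et al., 2026).

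Let $\mathcal K$ be a class of positive-definite $p\times p$ matrices, $p\geqslant2$, and let $\mathcal P$ be a family of centred distributions. Write $n_\Sigma(\mathcal K,\mathcal P,\eta)$ for the least number $n\geqslant1$ of independent observations from which some estimator achieves

$$\mathrm{pr}(\|\hat\Sigma-\Sigma\|\leqslant\eta)\geqslant0.9$$

under every distribution in $\mathcal P$ with covariance matrix $\Sigma\in\mathcal K$. Here $\|\cdot\|$ is the spectral norm. The estimator may depend on $\mathcal K$, $\mathcal P$ and $\eta$, and its computational cost is unrestricted. Define $n_\Omega$ in the same way, with $\Omega=\Sigma^{-1}$ in place of $\Sigma$. We compare four families:

- $\mathcal G$, the normal distributions;
- $\mathcal M_k$, those with $\max_uE|X_u|^k\leqslant\kappa^k$, where $k>2$ and $\kappa\geqslant(2k)^{1/2}$ are fixed;
- $\mathcal B$, those on $\{-1,1\}^p$ with $(E|a^{\rm T}X|^j)^{1/j}\leqslant Kj\|a\|$ for all $a\in\mathbb R^p$ and $j\geqslant2$, where $K$ is a sufficiently large absolute constant;
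- $\mathcal N$, mixtures of two centred normal distributions, each with coordinate variances at most two.

Both $\mathcal B$ and $\mathcal N$ lie in every $\mathcal M_k$. Some restriction on $\mathcal K$ is needed for a comparison, as the following example shows. Let $J_p$ be the $p\times p$ matrix with all entries $1/p$.

**PROPOSITION 1.** *If $\mathcal K=\{I,I+J_p\}$, then $n_\Sigma(\mathcal K,\mathcal G,1/3)$ is bounded by an absolute constant, while $n_\Sigma(\mathcal K,\mathcal N,1/3)\geqslant p/2$.*

Throughout, $|A|$ is the matrix of absolute entries, $\|A\|_{\max}$ is the largest of them, and $A\leqslant B$ is meant entrywise. We often use the fact that $|A|\leqslant B$ implies $\|A\|\leqslant\|B\|$. For vectors, $\|\cdot\|$ is the Euclidean norm. The symbols $\circ$ and $\otimes$ denote entrywise and Kronecker products, $D_x$ is the diagonal matrix with diagonal $x$, and

$$\mathrm{dil}(B)=\begin{pmatrix}0&B\\B^{\rm T}&0\end{pmatrix}.$$

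Positive constants $c$ and $C$ are absolute unless stated otherwise. Proofs are in the Appendix.

## 2. TRANSFERRING GAUSSIAN GUARANTEES TO THE THRESHOLDING ESTIMATOR

Put

$$\theta=\max\{2,\;k/(k-2)\}.$$

Our result uses one condition on the pilot estimator and one on the class.

*Condition 1.* For $n\geqslant C_0\log p$ and every distribution in $\mathcal M_k$, the pilot estimator $\tilde\Sigma$ satisfies

$$\mathrm{pr}(\|\tilde\Sigma-\Sigma\|_{\max}\leqslant\lambda)\geqslant1-p^{-4},\qquad\lambda=C_0\{(\log p)/n\}^{1/\theta}.$$

The median of means pilot of Avella-Medina et al. (2018) satisfies this condition, with $C_0$ depending only on $\kappa$. Indeed, suppose that $E|Z-EZ|^{1+\varepsilon}\leqslant v^{1+\varepsilon}$, with $0<\varepsilon\leqslant1$, and that $n\geqslant C\log(2/\delta)$. A median of block means is then within $Cv\{\log(2/\delta)/n\}^{\varepsilon/(1+\varepsilon)}$ of $EZ$ with probability at least $1-\delta$ (Bubeck et al., 2013, Lemma 2). Apply this to each $X_uX_v$, with $1+\varepsilon=\min(k,4)/2$ and $\delta=p^{-6}$.

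*Condition 2.* The class $\mathcal K$ is solid, in the following sense. Every $A\in\mathcal K$ has diagonal entries in $[1/2,2]$, and $\mathrm{diag}(A)+\Delta\in\mathcal K$ whenever $\Delta$ is symmetric with zero diagonal, $|\Delta|\leqslant|A|$ and $\|\Delta\|\leqslant1/4$.

The numerical bounds only fix a scale. The condition is a matrix version of one familiar in normal mean problems (Donoho et al., 1990). With the diagonal so restricted, it covers weighted and weak $\ell_q$-balls (Cai & Liu, 2011; Cai & Zhou, 2012), off-diagonal decay as in Cai et al. (2010), and the walk-counting classes of El Karoui (2008). It also covers the matrices supported on any given collection of graphs, and is preserved by unions and intersections.

For $t>0$, let $\phi(A,t)$ be the spectral norm of the matrix with off-diagonal entries $\min(|a_{uv}|,t)$ and zero diagonal. Let $\mathcal T_\lambda$ soft-threshold off-diagonal entries at level $\lambda$. If $|\tilde a-a|\leqslant\lambda$, the thresholded value of $\tilde a$ is within $\min(|a|,2\lambda)$ of $a$. This gives the standard bound (cf. Wainwright, 2019, § 6.5)

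$$\|\tilde A-A\|_{\max}\leqslant\lambda\quad\Longrightarrow\quad\|\mathcal T_\lambda(\tilde A)-A\|\leqslant\lambda+\phi(A,2\lambda).\tag{1}$$

The next result is a converse: the existence of any good Gaussian estimator forces $\phi$ to be small.

**PROPOSITION 2.** *Let $\mathcal K$ be solid and $0<\eta\leqslant1/48$. Let $m$ be either $n_\Sigma(\mathcal K,\mathcal G,\eta)$ or $n_\Omega(\mathcal K,\mathcal G,\eta)$, and put*

$$\tau(\eta)=\min\{\eta,\;(1536\,m\eta)^{-1}\}.\tag{2}$$

*Then $\phi\{A,\tau(\eta)\}\leqslant12\eta$ for every $A\in\mathcal K$.*

**THEOREM 1.** *Assume Conditions 1 and 2, let $0<\eta\leqslant1/48$, and put $m=n_\Sigma(\mathcal K,\mathcal G,\eta)$. There is a constant $C_1$, depending only on $C_0$ and $k$, such that if*

$$n\geqslant C_1(m\eta+\eta^{-1})^{\theta}\log p,\tag{3}$$

*then, under every distribution in $\mathcal M_k$ with $\Sigma\in\mathcal K$,*

$$\mathrm{pr}\{\|\mathcal T_\lambda(\tilde\Sigma)-\Sigma\|\leqslant13\eta\}\geqslant1-p^{-4}.$$

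With the median of means pilot, this estimator is computed in polynomial time and uses neither $\mathcal K$ nor $\eta$. Its Gaussian competitor is tailored to both. In particular, the competitor may be told the absolute value of every entry of $\Sigma$ as an upper bound.

## 3. SHARPNESS OF THE EXPONENT

### 3·1. *Sub-exponential data*

One might attribute the square in (3) to the crudeness of thresholding, or to the weakness of coordinatewise moment assumptions. The following theorem rules out both explanations.

**THEOREM 2.** *There is an absolute constant $c>0$ with the following property. For every $\eta\in(0,1)$ there is $C_\eta$ such that, for all integers $s\geqslant C_\eta$ and $s^2\leqslant L\leqslant\exp(s/C_\eta)$, some solid class $\mathcal K$ of correlation matrices of dimension $p=2s^2L^2$, with eigenvalues in $[1/2,3/2]$, satisfies*

$$n_\Sigma(\mathcal K,\mathcal G,\eta)\leqslant C_\eta s,\qquad n_\Sigma(\mathcal K,\mathcal B,c)\geqslant\frac{s^2\log p}{16}.$$

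Since $c$ does not depend on $\eta$, the gap persists if 13 in Theorem 1 is replaced by any other constant. For every family between $\mathcal B$ and $\mathcal M_4$, the worst-case sample size at a fixed small accuracy is therefore of order exactly $m^2\log p$. Taking $L=s^2$ shows that no power of $\log p$ can compensate for a smaller power of $m$.

The sparsity pattern in the proof is the Kronecker product of an unknown graph and a known expander. Each unknown edge is repeated many times, and expansion prevents a large spectral error from being confined to a few repetitions. Gaussian data allow evidence to be pooled across repetitions. A Kronecker product of two random vectors can have the same covariance matrix, but its repetitions share their noise. The problem then reverts to the harder one studied by Cai & Zhou (2012).

### 3·2. *Four or fewer moments*

For $k\leqslant4$ a simple class shows that (3) is sharp jointly in $m$, $\eta$ and $p$. The proof uses the familiar device of a rare event, as in Devroye et al. (2016).

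**THEOREM 3.** *Let $2<k\leqslant4$, $2\leqslant s\leqslant L\leqslant e^s$ and $p=sL$. Let $\mathcal K$ comprise the block-diagonal correlation matrices with $L$ given blocks of size $s$ and off-diagonal entries bounded in modulus by $1/(4s)$. For $0<\eta\leqslant1/40$,*

$$n_\Sigma(\mathcal K,\mathcal G,\eta)\leqslant\frac{Cs}{\eta^2},\qquad n_\Sigma(\mathcal K,\mathcal M_k,\eta)\geqslant\frac14\Big(\frac{s}{10\eta}\Big)^{\theta}\log p.$$

Together, Theorems 1–3 identify $\theta$ as the exact exponent for every $k>2$.

## 4. PRECISION MATRICES

### 4·1. *A transfer using two levels of accuracy*

Proposition 2 also applies to precision matrices, but their entries are not directly available from the pilot. Following the columnwise approach of Liu & Luo (2015), with a squared penalty, let

$$\hat\omega_u\in\arg\min_w\,(w^{\rm T}\tilde\Sigma w-2w_u+\lambda\|w\|_1^2).\tag{4}$$

Let $\tilde\Omega$ be the average of $(\hat\omega_1,\ldots,\hat\omega_p)$ and its transpose.

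*Condition 3.* Every matrix in $\mathcal K$ has eigenvalues in $[1/4,4]$.

**THEOREM 4.** *Assume Conditions 1–3 and let $0<\eta\leqslant1/48$. Define the function $\tau$ by (2) using $n_\Omega$, and put $t_1=\tau(\eta)$ and $t_2=\tau(t_1/200)$. There is $C_1$, depending only on $C_0$ and $k$, such that if $n\geqslant C_1(t_1t_2)^{-2\theta}\log p$, then, under every distribution in $\mathcal M_k$ with $\Omega\in\mathcal K$,*

$$\mathrm{pr}\{\|\mathcal T_{t_1/2}(\tilde\Omega)-\Omega\|\leqslant13\eta\}\geqslant1-p^{-4}.$$

Thus a Gaussian sample size that is polynomial in $1/\eta$ and a sparsity parameter, for all $\eta$, remains polynomial under heavy tails.

### 4·2. *An exponential gap*

Unlike Theorem 1, Theorem 4 uses the Gaussian sample size at a second, much finer accuracy. This cannot be avoided.

**THEOREM 5.** *There is an absolute constant $c>0$ with the following property. For every $\eta\in(0,1)$ there are $C_\eta$ and, for infinitely many $p$, a class $\mathcal K$ satisfying Conditions 2 and 3 such that*

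$$n_\Omega(\mathcal K,\mathcal G,\eta)\leqslant C_\eta\log p,\qquad n_\Omega(\mathcal K,\mathcal N,c)\geqslant c\,(p/\log p)^{1/2}.$$

*The class is convex, being specified by bounds on the eigenvalues and on individual entries.*

Letting $\eta$ decrease slowly gives solid classes over which $(\log p)^2$ Gaussian observations permit uniformly consistent estimation, while $p^{1/3}$ observations with sub-Gaussian coordinates do not. By Theorem 1, no such classes of covariance matrices exist.

In the construction, two groups of variables are linked directly by a sparse matrix, and indirectly through averages of many auxiliary variables. The indirect link almost exactly cancels every eigenvalue of the direct link except the largest. The sign of the direct link is then visible only through second moments of long averages. Gaussian data reveal these, but under coordinatewise assumptions they can be altered by a rare event.

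*Remark 1.* Theorem 5 concerns coordinatewise tail conditions, the setting of Avella-Medina et al. (2018). We do not know whether it extends to $\mathcal B$. Nor do we claim that the exponent in Theorem 4 is optimal.

## APPENDIX

### A·1. *Preliminaries*

If an estimator has accuracy $\eta$ with probability 0.9 under two sets of distributions whose parameters are more than $2\eta$ apart, then any mixtures of their respective sampling laws are at total variation distance at least 0.8. We call this Le Cam's bound.

A $\rho$-expander is the adjacency matrix of a simple $d$-regular graph on $q$ vertices, divided by $d$, that is within $\rho$ of $J_q$ in spectral norm. For every $\rho>0$ there is $d=d(\rho)$ for which $\rho$-expanders exist for all large $q$ (Friedman, 2008).

The first lemma is a form of Assouad's lemma.

**LEMMA A1.** *Let $x$ be uniform on $\{-1,1\}^r$. Let $B$ be a possibly random matrix with $r$ rows, and $b$ a fixed unit vector such that $y=Bb\neq0$ is nonrandom. Suppose that, for each $u$, no function of the data equals $x_u$ with probability above $3/4$. Then every estimator satisfies $\mathrm{pr}(\|\hat B-D_xB\|>\|y\|/3)\geqslant1/7$.*

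*Proof.* Let $\hat x_u$ be the sign of $y_u(\hat Bb)_u$, with ties broken arbitrarily. Put $W=\sum_uy_u^2\,1(\hat x_u\neq x_u)/\|y\|^2$. Then $\|\hat B-D_xB\|^2\geqslant\|y\|^2W$. Since $0\leqslant W\leqslant1$ and $EW\geqslant1/4$, we have $\mathrm{pr}(W\geqslant1/8)\geqslant1/7$. □

**LEMMA A2.** *Let $\Sigma$ have eigenvalues in $[1/4,4]$, let $\|\tilde\Sigma-\Sigma\|_{\max}\leqslant\lambda$, and let $\omega_u$ be column $u$ of $\Sigma^{-1}$. For every $w$, the estimator (4) satisfies*

$$\|\hat\omega_u-\omega_u\|\leqslant4\|w-\omega_u\|+3\lambda^{1/2}\|w\|_1.$$

*Proof.* Put $F(w)=(w-\omega_u)^{\rm T}\Sigma(w-\omega_u)-\omega_{uu}$. The criterion in (4) lies between $F(w)$ and $F(w)+2\lambda\|w\|_1^2$. Hence a minimizer exists, and $\|\hat\omega_u-\omega_u\|^2/4\leqslant4\|w-\omega_u\|^2+2\lambda\|w\|_1^2$. □

The last lemma adapts the local-to-global correlation argument of Barak et al. (2011).

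**LEMMA A3.** *Let $|B|\leqslant H$, where $H$ is $q\times q$, $\|H\|\leqslant1$ and $\|H-J_q\|\leqslant\delta^2/2$. Then $B$ has at most $2/\delta^2$ singular values exceeding $\delta$.*

*Proof.* Suppose there are $r\geqslant1$ of them. Arrange their left and right singular vectors as columns of two matrices, with rows $u_i,v_j\in\mathbb R^r$. Put $U_i=u_iu_i^{\rm T}/\|u_i\|$ and $V_j=v_jv_j^{\rm T}/\|v_j\|$; terms involving a zero row are taken to be zero. Since $\delta r\leqslant\sum_{i,j}B_{ij}u_i^{\rm T}v_j$, the Cauchy–Schwarz inequality gives

$$\delta^2r^2\leqslant\Big(\sum_{i,j}H_{ij}\|u_i\|\|v_j\|\Big)\sum_{i,j}H_{ij}\,\mathrm{tr}(U_iV_j)\leqslant r\Big(\frac{\delta^2r}2+\frac1q\Big\|\sum_iU_i\Big\|_{\rm F}\Big\|\sum_jV_j\Big\|_{\rm F}\Big).$$

As $\sum_ju_ju_j^{\rm T}=I$,

$$\Big\|\sum_iU_i\Big\|_{\rm F}^2=\sum_{i,j}\frac{(u_i^{\rm T}u_j)^2}{\|u_i\|\|u_j\|}\leqslant\sum_{i,j}\frac{(u_i^{\rm T}u_j)^2}{\|u_i\|^2}\leqslant q.$$

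The same holds for the $V_j$, so $\delta^2r\leqslant\delta^2r/2+1$. □

### A·2. *Proofs of Propositions 1 and 2 and Theorem 1*

*Proof of Proposition 1.* For Gaussian data, test whether $p^{-1/2}\sum_uX_u$ has variance one or two. For the lower bound, $(1-p^{-1})N(0,I)+p^{-1}N(0,I+pJ_p)$ belongs to $\mathcal N$ and has covariance matrix $I+J_p$. It is within $1/p$ of $N(0,I)$ in total variation, so Le Cam's bound applies. □

*Proof of Proposition 2.* Write $t=\tau(\eta)$ and $\rho=12\eta\leqslant1/4$, and suppose that $\phi(A,t)>\rho$. By rescaling, there is a symmetric $\Delta$ with zero diagonal such that $0\leqslant\Delta_{uv}\leqslant\min(|a_{uv}|,t)$ and $\|\Delta\|=\rho$.

Take a nonnegative unit vector $w$ with $\Delta w=\rho w$. Discard the indices at which $w$ vanishes, and order the others so that $w_u$ is nondecreasing. Then

$$\sum_{v>u}\Delta_{uv}\leqslant\sum_v\Delta_{uv}w_v/w_u=\rho,\qquad\sum_{u<v}\Delta_{uv}w_uw_v=\rho/2.$$

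For a partition $(U,V)$ of these indices, put $B_{uv}=\Delta_{uv}1(u<v)$ for $u\in U$ and $v\in V$. Averaging over partitions shows that one of them has $w_U^{\rm T}Bw_V\geqslant\rho/8$. Since $\|w_U\|\|w_V\|\leqslant1/2$, it follows that $\|B\|\geqslant\rho/4=3\eta$. Every row of $B$ has squared norm at most $t\rho$.

For $x\in\{-1,1\}^U$, let $A_x=\mathrm{diag}(A)+\mathrm{dil}(D_xB)$, the second term being padded with zeros. By solidity $A_x\in\mathcal K$, and its eigenvalues are at least $1/4$. Let $x$ and $x'$ differ in one place. Whether $A_x$ and $A_{x'}$ are covariance or precision matrices, the symmetrized Kullback–Leibler divergence between the corresponding normal laws is

$$\tfrac12\mathrm{tr}\{(A_x-A_{x'})A_{x'}^{-1}(A_x-A_{x'})A_x^{-1}\}\leqslant8\|A_x-A_{x'}\|_{\rm F}^2\leqslant64t\rho.$$

By Pinsker's inequality, the laws of $m$ observations are within $(32mt\rho)^{1/2}\leqslant1/2$ in total variation. Apply Lemma A1 with $b$ a leading right singular vector of $B$. For any estimator, some $x$ gives error exceeding $\eta$ with probability at least $1/7$. This contradicts the definition of $m$. □

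*Proof of Theorem 1.* For suitable $C_1$, (3) gives $n\geqslant C_0\log p$ and $2\lambda\leqslant\tau(\eta)\leqslant\eta$. Combine Condition 1, (1) and Proposition 2. □

### A·3. *Proof of Theorem 2*

*The class.* Put $q=sL$ and $\delta=\eta/4$, and let $H$ be a $q\times q$ $\delta$-expander of degree $d=d(\delta)$. Divide $q$ columns into $s$ groups of size $L$. Consider the $q\times q$ zero-one matrices $G$ in which each row has exactly one nonzero entry in each group. Call $G$ good if its column sums are at most $2s$ and $\|G/s-J_q\|\leqslant\delta$. Define

$$\mathcal K=\big\{I+\mathrm{dil}(B):\ |B|\leqslant(4s)^{-1}G\otimes H\ \text{ for some good }G\big\}.$$

Here $\|B\|\leqslant1/2$, and $\mathcal K$ is solid.

Suppose the $qs$ positions in $G$ are chosen independently and uniformly. Then $G-sJ_q$ is a sum of independent centred matrices of norm at most one, and both matrix variance parameters are at most $s$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives

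$$\mathrm{pr}(\|G-sJ_q\|>\delta s)\leqslant2q\exp(-\delta^2s/3).$$

Each column sum is binomial with mean $s$, and exceeds $2s$ with probability at most $e^{-s/3}$. For large $C_\eta$, therefore, $G$ is good with probability at least 0.99.

*The Gaussian upper bound.* For good $G$ and $G'$, let $\Gamma$ be the indicator matrix of the support of $(G+G')\otimes H$. Then $\|\Gamma\|_{\rm F}^2\leqslant2sdq^2$ and $\|\Gamma\|\leqslant3sd$. Consider all functionals

$$f(B)=q^{-2}a^{\rm T}(\Gamma\circ B)b,\qquad a,b\in\{-1,1\}^{q^2}.$$

There are at most $L^{2qs}4^{q^2}\leqslant\exp(4q^2)$ of them.

Let $\hat\Sigma$ be the sample covariance matrix of $m$ Gaussian observations with $\|\Sigma\|\leqslant2$. By the Hanson–Wright inequality (Rudelson & Vershynin, 2013), for each fixed $W$ and $h>0$,

$$|\mathrm{tr}\{W(\hat\Sigma-\Sigma)\}|\leqslant C\{\|W\|_{\rm F}(h/m)^{1/2}+\|W\|h/m\}$$

with probability at least $1-2e^{-h}$. Take $h=8q^2$. With probability at least 0.9, the off-diagonal block $\hat B$ of $\hat\Sigma$ satisfies

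$$\max_f|f(\hat B-B)|\leqslant\epsilon,\qquad\epsilon=C\{(sd/m)^{1/2}+sd/m\}.$$

Choose $I+\mathrm{dil}(\tilde B)\in\mathcal K$ to minimize $\max_f|f(\hat B-\tilde B)|$, and put $E=\tilde B-B$. For some good $G$ and $G'$,

$$|E|\leqslant\Lambda=(4s)^{-1}(G+G')\otimes H,\qquad\|\Lambda-J_{q^2}/2\|\leqslant\delta.$$

On the above event, $|a^{\rm T}Eb|\leqslant2\epsilon q^2$ for all sign vectors, and hence for all $a,b\in[-1,1]^{q^2}$.

Split a unit vector $a$ as $a_1+a_2$, where $a_2$ contains the entries exceeding $1/(\delta q)$ in modulus. There are at most $\delta^2q^2$ such entries, so $\|J_{q^2}|a_2|\|\leqslant\delta$. Splitting a unit vector $b$ likewise gives

$$|a^{\rm T}Eb|\leqslant|a_1^{\rm T}Eb_1|+|a_2|^{\rm T}\Lambda|b|+|a_1|^{\rm T}\Lambda|b_2|\leqslant2\epsilon/\delta^2+3\delta.$$

This is at most $\eta$ once $m\geqslant Csd/\delta^6$.

*The binary distributions.* Draw $G$ as above and, independently, draw $x$ uniformly from $\{-1,1\}^q$. Given these parameters, let $Z$ and $Z'$ be independent centred normal vectors with covariance matrices

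$$I+\mathrm{dil}\{D_xG/(8s)\},\qquad I+\mathrm{dil}(H/8).$$

If $\|G\|>2s$, which is impossible for good $G$, replace the first matrix by $I$. Let $(z_1,z_2)$ and $(g_1,g_2)$ be the vectors of signs of $Z$ and $Z'$, split into halves. Set

$$X=(z_1\otimes g_1,\;z_2\otimes g_2).$$

Standard normal variables with correlation $r$ have signs with correlation $(2/\pi)\arcsin r$. For good $G$, the covariance matrix of $X$ is therefore

$$I+\mathrm{dil}\{\alpha(D_xG/s)\otimes H\}\in\mathcal K,\tag{A1}$$

where $\alpha\in[(4\pi)^{-2},1/64]$ does not depend on $x$ or $G$.

To check the tail condition we use an argument of Barber & Kolar (2018). Write $Z=U+V$, with independent normal summands, $\mathrm{cov}(U)=I/2$ and $\|\mathrm{cov}(V)\|\leqslant1$. Given $V$, the signs of $Z$ are independent with means $\psi(V_u)$, where $\psi$ is odd and $2\pi^{-1/2}$-Lipschitz. Hoeffding's lemma and Gaussian concentration give

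$$E\exp\{a^{\rm T}\mathrm{sgn}(Z)\}\leqslant\exp(2\|a\|^2).$$

The same holds for $Z'$. For a matrix $A$ with rows $A_u$ and for $j\geqslant2$, conditioning on $g_i$ and then using Minkowski's inequality yields

$$(E|z_i^{\rm T}Ag_i|^j)^{2/j}\leqslant Cj\sum_u(E|A_ug_i|^j)^{2/j}\leqslant C^2j^2\|A\|_{\rm F}^2.$$

Hence the law of $X$ lies in $\mathcal B$.

*The lower bound.* We use the row-by-row mixture method of Cai & Zhou (2012). Since the law of $Z'$ is fixed, revealing the $n$ copies of $Z$ can only help in guessing $x_u$. Condition on the other signs and the other rows of $G$. With probability at least 0.99 these rows have column sums at most $2s$. Assume that they do; then $\|G\|\leqslant2s$ whatever row $u$ may be.

Let $\Sigma_0$ be the covariance matrix of $Z$ when row $u$ of $G$ is replaced by zero. The actual covariance matrix is $\Sigma_\beta=\Sigma_0+e_u\beta^{\rm T}+\beta e_u^{\rm T}$. Here $\beta$ has entries $x_u/(8s)$ at independent uniform positions $i_1,\ldots,i_s$, one in each group. The corresponding normal densities satisfy

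$$\int\frac{f_\beta f_{\beta'}}{f_0}=\det\{I-\Sigma_0^{-1}(\Sigma_\beta-\Sigma_0)\Sigma_0^{-1}(\Sigma_{\beta'}-\Sigma_0)\}^{-1/2}=(1-\beta^{\rm T}\Sigma_0^{-1}\beta')^{-1}.$$

The absolute row sums of $\Sigma_0-I$ are at most $1/4$. By the Neumann series, $y=|\Sigma_0^{-1}\beta'|$ has $\|y\|_\infty\leqslant1/s$ and $\|y\|_1\leqslant1$. Thus $|\beta^{\rm T}\Sigma_0^{-1}\beta'|\leqslant(8s)^{-1}\sum_jy_{i_j}\leqslant1/8$. Also, $e^{ny_i/s}\leqslant1+sy_ie^{n/s^2}$ by convexity. For every $\beta'$, therefore,

$$E_\beta(1-\beta^{\rm T}\Sigma_0^{-1}\beta')^{-n}\leqslant\prod_{j=1}^sE\exp(ny_{i_j}/s)\leqslant\exp(se^{n/s^2}/L).$$

Suppose that $n\leqslant(s^2\log L)/4$. As $L\geqslant s^2$, the last expression is at most $\exp(L^{-1/4})$. For either value of $x_u$, the mixture law of the sample then has chi-squared divergence at most $\exp(L^{-1/4})-1$ from $N(0,\Sigma_0)^{\otimes n}$. For large $s$ the two mixtures are within $1/4$ in total variation. Unconditionally, $x_u$ can be guessed with probability at most $5/8+0.01<3/4$.

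Compressing the second Kronecker factor in (A1) onto the constant unit vector turns any covariance estimator into an estimator of $\alpha D_xG/s$, with no larger error. Apply Lemma A1 with $B=\alpha G/s$ and $b$ the constant unit vector, so that $Bb=\alpha b$. With probability at least $1/7-0.01>0.1$, $G$ is good and the error exceeds $\alpha/3$. The error probability therefore exceeds 0.1 for some fixed $x$ and good $G$. Since $\log p\leqslant4\log L$, the theorem holds with $c=(4\pi)^{-2}/3$. □

### A·4. *Proofs of Theorems 3 and 4*

*Proof of Theorem 3.* For $m\geqslant s$ Gaussian observations, the blockwise sample covariance matrix has error at most $C\{(s+\log L)/m\}^{1/2}$ with probability at least 0.9. This follows from the usual bound for each block (Wainwright, 2019, § 6.2) and a union bound.

For the lower bound, put $\zeta=10\eta/s$, $\epsilon=\zeta^{k/(k-2)}$, $a=\epsilon^{-1/k}$ and $b^2=(1-\zeta)/(1-\epsilon)\leqslant1$. Define a law $Q_r$ on one block by three cases:

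- with probability $1-\epsilon$, the coordinates are independent and uniform on $\{\pm b\}$;
- with probability $(1-r)\epsilon$, they are independent and uniform on $\{\pm a\}$;
- with probability $r\epsilon$, they share one value uniform on $\{\pm a\}$.

The variances are one, the covariances are $r\zeta\leqslant1/(4s)$, and the absolute $k$th moments are at most two. Revealing which case occurred shows that $\chi^2(Q_1,Q_{1/2})\leqslant\epsilon$.

Under the null hypothesis the blocks are independent with law $Q_{1/2}$. Under the alternative, one uniformly chosen block has law $Q_1$. The covariance matrices differ by $(s-1)\zeta/2>2\eta$. If $n\leqslant(\log L)/(2\epsilon)$, the chi-squared divergence between the sampling laws is at most $e^{n\epsilon}/L\leqslant1$, so their total variation distance is at most $1/2$. Apply Le Cam's bound and $\log p\leqslant2\log L$. □

*Proof of Theorem 4.* Let $w$ retain the entries of $\omega_u$ exceeding $t_2$ in modulus, which include the diagonal entry. Then $\|w\|_1\leqslant\|\omega_u\|^2/t_2\leqslant16/t_2$. Proposition 2 gives $\|w-\omega_u\|\leqslant\phi(\Omega,t_2)\leqslant12t_1/200$. For suitable $C_1$ we have $\lambda^{1/2}\leqslant t_1t_2/200$. On the event in Condition 1, Lemma A2 now gives $\|\tilde\Omega-\Omega\|_{\max}\leqslant t_1/2$. Apply (1) and Proposition 2 again. □

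### A·5. *Proof of Theorem 5*

We choose constants in the order $\gamma,d,D,\delta,d'$, all depending only on $\eta$, and then take $q$ large. Write $J=J_q=\iota\iota^{\rm T}$, where $\iota$ is the constant unit vector. For small $\gamma>0$, put

$$\alpha=1/100,\qquad\beta=\gamma^{-3},\qquad\epsilon=\gamma^4,\qquad\ell=\lceil\log q\rceil.$$

*A cancelling series.* Let $P$ be a $q\times q$ $(200\beta)^{-1}$-expander of degree $d$, and put $Y=P-P^2$. Then $\|Y\|\leqslant(100\beta)^{-1}$. The Catalan series

$$h(y)=\{1-(1-4y)^{1/2}\}/2=y+y^2+2y^3+\cdots$$

satisfies $h(x-x^2)=\min(x,1-x)$. Hence $h(Y)=P-J$ and $h(Y)^4=P^4-J$. Write $h(y)^4=\sum_jh_jy^j$. The coefficients are nonnegative, vanish for $j<4$, and satisfy $\sum_jh_j4^{-j}=1/16$. It follows that

$$\Xi=P^4-\sum_{j\leqslant\ell}h_jY^j\quad\text{satisfies}\quad\|\Xi-J\|\leqslant\sum_{j>\ell}25^{-j}\leqslant1/q.\tag{A2}$$

Let $e_0,\ldots,e_\ell$ be the standard basis of $\mathbb R^{\ell+1}$, and define

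$$T=\beta\Big(\sum_{j<\ell}e_{j+1}e_j^{\rm T}\Big)\otimes Y,\qquad E_1=e_0\otimes I_q,\qquad E_2=\alpha\Big(\sum_{j\leqslant\ell}h_j\beta^{4-j}e_j\Big)\otimes I_q.$$

Then $\|T\|\leqslant1/100$, and the absolute row and column sums of $T$ are at most $2\beta$. Those of $E_1$ and $E_2$ are at most one, because $\sum_jh_j\beta^{4-j}\leqslant16$ for $\beta\geqslant4$. Since $\epsilon^3\beta^4=1$,

$$\epsilon^3E_2^{\rm T}(I-T)^{-1}E_1=\alpha(P^4-\Xi).\tag{A3}$$

*Two precision matrices.* Let $H$ be a $q\times q$ expander of degree $d'$, to be specified below. Put

$$A=I-T\otimes H,\qquad\bar A=(I-T)\otimes J,\qquad F_i=\epsilon E_i\otimes\iota,$$

$$R_1=\epsilon\{(I-T)^{-1}E_1\}\otimes\iota,\qquad R_2=\epsilon\{(I-T^{\rm T})^{-1}E_2\}\otimes\iota.$$

As $H\iota=\iota$, we have $AR_1=\bar AR_1=F_1$ and $A^{\rm T}R_2=\bar A^{\rm T}R_2=F_2$.

The variables comprise outer coordinates $z=(z_1,z_2)\in\mathbb R^{2q}$ and inner coordinates $x=(x_1,x_2)\in\mathbb R^{2(\ell+1)q^2}$. Thus $p=2q+2(\ell+1)q^2$. With $v_i=x_i-R_iz_i$, let $\Omega_\pm$ be the symmetric matrices of the quadratic forms

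$$\|z\|^2\pm2\alpha z_2^{\rm T}\Xi z_1+\|Av_1\|^2+\|A^{\rm T}v_2\|^2\pm2\epsilon v_2^{\rm T}\bar Av_1.\tag{A4}$$

By (A3), these forms equal

$$\begin{aligned}&\|z\|^2\pm2\alpha z_2^{\rm T}P^4z_1+\|Ax_1-F_1z_1\|^2+\|A^{\rm T}x_2-F_2z_2\|^2\\&\qquad\pm2\epsilon(x_2^{\rm T}\bar Ax_1-x_2^{\rm T}F_1z_1-z_2^{\rm T}F_2^{\rm T}x_1).\end{aligned}$$

The block linking $z_1$ and $z_2$ shows that $\|\Omega_+-\Omega_-\|\geqslant2\alpha$. Moreover,

$$\Omega_\pm=I+\mathrm{diag}\{\pm\alpha\,\mathrm{dil}(P^4),\ A^{\rm T}A-I,\ AA^{\rm T}-I\}+W_\pm,\tag{A5}$$

where $W_\pm$ is assembled, with signs and transposes, from $A^{\rm T}F_1$, $AF_2$, $F_i^{\rm T}F_i$, $\epsilon\bar A$ and $\epsilon F_i$.

*The class.* Partition the coordinates into cells. Each outer coordinate is a cell. Each set of $q$ inner coordinates that differ only in the last Kronecker index is also a cell. For a matrix $B$, replace each block by its spectral norm, and let $\|B\|_{\rm cell}$ be the largest row or column sum of the result. This norm is submultiplicative and dominates $\|B\|$.

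Every block of $W_\pm$ has constant entries, and each of the terms listed after (A5) has cell norm at most $\epsilon(1+2\beta)\leqslant3\gamma$. Hence $\bar W=|W_+|+|W_-|$ satisfies

$$\nu=\|\bar W\|_{\rm cell}\leqslant C\gamma.$$

Choose $\gamma$ so that $\beta\geqslant4$ and $\nu\leqslant\eta/50$. Then (A5) gives $\|\Omega_\pm-I\|\leqslant1/20$.

Put $H'=(H+H^2)/2$ and

$$M=2\,\mathrm{diag}(|T|+|T|^{\rm T}+|T|^{\rm T}|T|,\ \ |T|+|T|^{\rm T}+|T||T|^{\rm T}).$$

There is $D\geqslant1$, depending only on $\gamma$ and $d$, that bounds both the entries of $M$ and the number of nonzero entries in each row. Let $\mathcal K$ comprise the symmetric matrices with diagonal in $[1/2,2]$, eigenvalues in $[1/4,4]$ and

$$|\Omega-I|\leqslant\mathrm{diag}\{\alpha\,\mathrm{dil}(P^4),\ M\otimes H'\}+\bar W.\tag{A6}$$

This class is convex and solid, and it contains $\Omega_\pm$.

*The lower bound.* Let $\Pi$ be the orthogonal projection that averages within $z_1$, within $z_2$ and within each inner cell. All its diagonal entries equal $1/q$. Write $\Sigma_\pm=\Omega_\pm^{-1}$, $\Delta=\Sigma_+-\Sigma_-$ and $R=\mathrm{diag}(R_1,R_2)$.

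By (A4), $\Sigma_\pm$ is the covariance matrix of $(z,Rz+v)$, where $z$ and $v$ are independent normal vectors and $z$ has precision matrix $I\pm\alpha\,\mathrm{dil}(\Xi)$. The two precision matrices of $v$ commute with the inner part of $\Pi$ and agree on its kernel. If $\Xi$ were replaced by $J$, the corresponding statement would hold for $z$. The range of $R$ lies in that of the inner part of $\Pi$. Therefore (A2) and $\|R\|\leqslant1$ give

$$\Delta=\Delta_0+\Delta_1,\qquad\Delta_0=\Pi\Delta_0\Pi,\qquad\|\Delta_1\|\leqslant\frac{4\alpha}{(1-2\alpha)^2q}\leqslant\frac1{10q}.$$

Since $\|\Delta\|\leqslant0.11$, we have $\|\Delta_0\|\leqslant1/4$. Consequently the matrices

$$G_\pm=(\Pi+I/q)/8\pm\Delta/2$$

are positive semidefinite. Their sum shows that each has norm at most $1/2$ and diagonal entries at most $1/(2q)$. The matrix $\Sigma_0=\Sigma_+-G_+=\Sigma_--G_-$ is positive definite. The mixtures

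$$(1-q^{-1})N\{0,\Sigma_0/(1-q^{-1})\}+q^{-1}N(0,qG_\pm)$$

thus belong to $\mathcal N$, have precision matrices $\Omega_\pm$, and are within $1/q$ in total variation. Le Cam's bound gives

$$n_\Omega(\mathcal K,\mathcal N,\alpha/2)\geqslant q/2\geqslant c\,(p/\log p)^{1/2}.$$

*The Gaussian upper bound.* Take any $\Omega\in\mathcal K$. Splitting each entry in proportion to the terms in (A6) gives

$$\Omega=I+S_0+S_1+W,$$

with symmetric summands. Here $S_0$ is supported on the outer block and $|S_0|\leqslant\alpha\,\mathrm{dil}(P^4)$ there. Likewise $S_1$ is supported on the inner block and $|S_1|\leqslant M\otimes H'$ there, while $|W|\leqslant\bar W$. Since $\|W\|\leqslant\nu$, it suffices to estimate $S_0$ and $S_1$.

For a small $\delta$ to be fixed below, choose $d'$ so that $H$ is a $\delta^2/(2D^2)$-expander. Split the data into two samples of size $m\geqslant\log p$. A Gaussian vector of dimension at most $p$ with variances at most four has sample covariance matrix within $\lambda=C\{(\log p)/m\}^{1/2}$ of the truth, entrywise, with probability at least 0.99. We use this once for each sample, and work on the two events.

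*Step 1: estimating $S_1$.* The $q$ columns of $\bar W$ in an inner cell coincide, so each has norm at most $\nu q^{-1/2}$. An inner column of $\Omega$ is therefore within $q^{-1/2}$ of the corresponding column of $I+S_1$, whose $\ell_1$-norm is at most $1+D^2$. Lemma A2, applied to the first sample, estimates every entry of $S_1$ to within $5q^{-1/2}+3(1+D^2)\lambda^{1/2}$.

Retain only the entries in the support of $M\otimes H'$, of which there are at most $2Dd'^2$ per row or column. This gives $\hat S_1$ with $\|\hat S_1-S_1\|\leqslant\delta$, once $q$ and $m/\log p$ exceed constants depending only on $\eta$.

*Step 2: reducing each cell.* Every block of $S_1$ is bounded entrywise by $DH'$. By Lemma A3, it has at most $2D^2/\delta^2$ singular values exceeding $\delta$. By Weyl's inequality, the corresponding block of $\hat S_1$ has at most that many exceeding $2\delta$.

For an inner cell $g$, let $V_g$ be spanned by the right singular vectors with singular value above $2\delta$, taken over all blocks of $\hat S_1$ in block column $g$. Its dimension is at most $r=2D^3/\delta^2$. Let $V$ be the direct sum of these spaces and the outer coordinate space, with orthogonal projection $\Pi_V$.

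Each block of $S_1(I-\Pi_V)$ has norm at most $3\delta$, and at most $D$ blocks in any row or column are nonzero. By symmetry of $S_1$,

$$\|S_1-\Pi_VS_1\Pi_V\|\leqslant6D\delta.\tag{A7}$$

*Step 3: estimating $S_0$.* Condition on the first sample. Project the second sample onto $V$, using an orthonormal basis that respects the cells and contains the outer coordinate vectors. The projected data have precision matrix $\Theta=\{(\Omega^{-1})_{VV}\}^{-1}$, with eigenvalues in $[1/4,4]$.

Define $\Theta'$ in the same way from $\Omega'=I+S_0+\Pi_VS_1\Pi_V+W$. Provided $6D\delta\leqslant1/8$, (A7) gives $\|\Theta-\Theta'\|\leqslant CD\delta$. With $\perp$ denoting the orthogonal complement of $V$, the Schur complement formula reads

$$\Theta'=\Omega'_{VV}-W',\qquad W'=W_{V\perp}(I+W_{\perp\perp})^{-1}W_{\perp V}.$$

The projections respect the cells, so $\|W'\|_{\rm cell}\leqslant\nu^2/(1-\nu)\leqslant\nu$. In an outer column of $\Theta'$, the Euclidean norms of the parts in the different cells therefore sum to at most $1+\alpha+2\nu\leqslant2$. The column has $\ell_1$-norm at most $2r^{1/2}$.

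Use that column as $w$ in Lemma A2. Every entry in the outer block of $\Theta'$ is then estimated to within $CD\delta+6(r\lambda)^{1/2}$. The second term is at most $\delta$ for sufficiently large $m/\log p$.

Let $\hat S_0$ retain these estimates on the support of $\mathrm{dil}(P^4)$, which has at most $d^4$ entries per row or column. On this support, $\Theta'=S_0+W-W'$. Outer cells are single coordinates, so restricting $W-W'$ to any set of outer entries leaves a matrix of norm at most $2\nu$. Hence

$$\|I+\hat S_0+\hat S_1-\Omega\|\leqslant CDd^4\delta+3\nu.$$

Choose $\delta=c\eta/(Dd^4)$ with $c$ small. The error is at most $\eta$ with probability at least 0.98, and $2m\leqslant C_\eta\log p$ observations suffice. □

## REFERENCES

ABDALLA, P. & ZHIVOTOVSKIY, N. (2026). Covariance estimation: Optimal dimension-free guarantees for adversarial corruption and heavy tails. *J. Eur. Math. Soc.* **28**, 1809–47.

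ADEN-ALI, I., CHERAPANAMJERI, Y., HØGSGAARD, M. M., LARSEN, K. G. & ZHIVOTOVSKIY, N. (2026). Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. *arXiv:* 2611.20176.

AVELLA-MEDINA, M., BATTEY, H. S., FAN, J. & LI, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika* **105**, 271–84.

BARAK, B., RAGHAVENDRA, P. & STEURER, D. (2011). Rounding semidefinite programming hierarchies via global correlation. In *Proc. 52nd IEEE Symp. Foundations of Computer Science*, 472–81.

BARBER, R. F. & KOLAR, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* **46**, 3422–50.

BICKEL, P. J. & LEVINA, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36**, 2577–604.

BUBECK, S., CESA-BIANCHI, N. & LUGOSI, G. (2013). Bandits with heavy tail. *IEEE Trans. Info. Theory* **59**, 7711–7.

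CAI, T. T. & LIU, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *J. Am. Statist. Assoc.* **106**, 672–84.

CAI, T. T., ZHANG, C.-H. & ZHOU, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* **38**, 2118–44.

CAI, T. T. & ZHOU, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40**, 2389–420.

CHEN, R. Y., GITTENS, A. & TROPP, J. A. (2012). The masked sample covariance estimator: An analysis using matrix concentration inequalities. *Info. Infer.* **1**, 2–20.

DEVROYE, L., LERASLE, M., LUGOSI, G. & OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695–725.

DONOHO, D. L., LIU, R. C. & MACGIBBON, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**, 1416–37.

EL KAROUI, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. *Ann. Statist.* **36**, 2717–56.

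FRIEDMAN, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Am. Math. Soc.* **195**, no. 910.

FU, S., XU, H., ZHANG, Q. & TAO, D. (2026). Restricted eigenvalues beyond Gaussian width: Threshold occupancy under heavy tails. *arXiv:* 2609.03504.

GOES, J., LERMAN, G. & NADLER, B. (2020). Robust sparse covariance estimation by thresholding Tyler's M-estimator. *Ann. Statist.* **48**, 86–110.

KE, Y., MINSKER, S., REN, Z., SUN, Q. & ZHOU, W.-X. (2019). User-friendly covariance estimation for heavy-tailed distributions. *Statist. Sci.* **34**, 454–71.

LEVINA, E. & VERSHYNIN, R. (2012). Partial estimation of covariance matrices. *Prob. Theory Rel. Fields* **153**, 405–19.

LIU, W. & LUO, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. *J. Mult. Anal.* **135**, 153–62.

MENDELSON, S. & ZHIVOTOVSKIY, N. (2020). Robust covariance estimation under $L_4$–$L_2$ norm equivalence. *Ann. Statist.* **48**, 1648–64.

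OLIVEIRA, R. I. & RICO, Z. F. (2024). Improved covariance estimation: Optimal robustness and sub-Gaussian guarantees under heavy tails. *Ann. Statist.* **52**, 1953–77.

RUDELSON, M. & VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Prob.* **18**, no. 82.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comp. Math.* **12**, 389–434.

WAINWRIGHT, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge: Cambridge University Press.

WU, Z., WANG, C. & LIU, W. (2021). A unified precision matrix estimation framework via sparse column-wise inverse operator under weak sparsity. *arXiv:* 2107.02999.
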